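# Optimal Error Rate of the Two-Community Block Model with Unknown Side Information: Universality Up to About $n^2$ Features per Node

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact recovery in the balanced two-community stochastic block model of logarithmic degree, when each of the $n$ nodes carries $m=\omega(\log n)$ features drawn from one of two unknown distributions. We assume only that their likelihood ratio is bounded. The alphabet may have any finite size, and a single feature may be arbitrarily weak. The benchmark is an oracle that knows both distributions up to a renaming of the symbols. For $m=O(n^2/\log^{36}n)$, we determine the polynomial error rate of this oracle for every pair of distributions, up to a factor $1\pm\epsilon$ in $m$. One parameter-free polynomial-time algorithm attains this rate. For $m\ge n^2\log^{17}n$, no estimator can match the oracle. There is a family of distributions on which the oracle has superpolynomially small error, while in the worst case over the family no estimator improves on the error rate of the graph alone.**

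## I. Introduction

Node features can make communities recoverable when the edges alone do not. Zhao, Sima and Huang [1] measured this gain in the two-community stochastic block model (SBM) with edge probabilities $a\log n/n$ and $b\log n/n$. Each node carries $m=\gamma\log n$ samples from $p_0$ or $p_1$, according to its community. Under an extra condition on $(a,b)$, they showed that the optimal error probability of exact recovery decays polynomially with exponent
$$\gamma D_{1/2}(p_0\|p_1)+(\sqrt a-\sqrt b)^2-2 .$$
Their aim was to understand how many features and nodes community detection needs.

In that result $p_0$ and $p_1$ are fixed and known. In a citation network, by contrast, the features are words. Their distributions are unknown, the vocabulary is large, and most words say little about the community. The meaning of a word must be learned from the same unlabelled nodes that are to be classified. The number of nodes then also acts as the size of a training set.

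We ask what the optimal error rate is in this setting, and whether a single algorithm attains it for every pair of distributions. We compare with an oracle that knows $(p_0,p_1)$ up to a renaming of the symbols. For $a>b>0$, bounded $p_0/p_1$ and $p_1/p_0$, and $m=\omega(\log n)$, we prove the following.

1. If $m=O(n^2/\log^{36}n)$, the optimal polynomial rate has an explicit formula, valid up to a factor $1\pm\epsilon$ in $m$. A parameter-free polynomial-time algorithm attains it. In this range we obtain the number of features needed for exact recovery, with its sharp constant, for each individual pair $(p_0,p_1)$.
2. If $m\ge n^2\log^{17}n$, no estimator matches the oracle on all pairs, even with unlimited computation and any constant factor more features.

Universal community detection therefore ends at $m=n^{2+o(1)}$. Informally, a corpus of $nm$ features can distinguish about $(nm)^{1/3}$ frequency levels. The oracle knows which community each level favours, while an algorithm must learn this. The cost is about $(nm)^{1/3}/n$ per node, which becomes significant near $m=n^2$.

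Section II reviews earlier work, and Section III defines the model. Sections IV and V treat the two regimes. Section VI concludes.

Throughout, $L=\log n$, $\delta=L^{-2}$, $N=nm$ and $x_+=\max(x,0)$. The positive constants $C,c$ may change from line to line. They depend only on parameters declared fixed, and never on the alphabet or on the Chernoff parameter $s$. We write $f\asymp g$ if $cg\le f\le Cg$. A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We use Bernstein's inequality in the following form: a sum of independent terms, each of range at most $B$ and with total variance at most $\Sigma$, is within $C(L\sqrt\Sigma+L^2B)$ of its mean except with probability $e^{-cL^2}$.

## II. Related Works

The exact recovery threshold of the two-community SBM was found in [2], [3]. Unknown edge parameters do not change the threshold [4]. Thresholds with side information are studied in [5]–[9], and the error rate in [1]. These criteria are expressed through the true feature distributions, so they contain no cost of learning. For high-dimensional Gaussian features, that cost is known sharply in terms of the dimension and the length of the mean vector [10], [11]. Our rate depends on the whole shape of the two distributions, and the algorithm adapts to that shape.

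For supervised classification over large alphabets, [12] gives conditions for consistency. Huang and Meyn [13] find the worst-case error exponent up to a constant factor when all symbols are rare, and leave mixtures of rare and frequent symbols open. Competitive classification of a single symbol is treated in [14].

Judging a symbol by its counts goes back to Good [15] and Robbins [16]. Our oracle is the one that Orlitsky and Suresh [17] introduced for distribution estimation. We also use their idea of bounding it by a stronger oracle that treats symbols with equal counts alike. For that problem, the optimal regret from $N$ samples is $N^{-2/3}$ up to logarithms [17], [18], and the scale $N^{1/3}$ appears earlier in [19]. Our quadratic limit has the same origin, and Section V adapts the well-separated frequencies used in such lower bounds. Those results concern an average loss for one distribution. Here the labels are hidden, and we need large-deviation probabilities with sharp exponents.

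We initialize with the algorithm of [20] and refine by leaving nodes out, as in [21]. The union bound uses Gallager's device [22]. The converse is a change of measure in the spirit of [23]. The two main additional tools are an almost lossless compression of Poisson counts (Lemma 2) and a planting argument that turns a mean-square bound into an error exponent (Lemma 4).

## III. Mathematical Models

**Definition 1** (SBM with side information [1])**.** *Fix $a>b>0$, and let $n$ be even. The labels $Y\in\{\pm1\}^n$ are uniform subject to $\sum_iY_i=0$. Given $Y$, the following are drawn independently:*

1. *each edge $\{i,j\}$, with probability $aL/n$ if $Y_i=Y_j$ and $bL/n$ otherwise;*
2. *$m$ features at each node $i$, from $p_0$ if $Y_i=1$ and from $p_1$ if $Y_i=-1$.*

The number $m$, the finite alphabet $\mathcal X$ and the distributions may all depend on $n$. We discard symbols outside both supports and assume, for a fixed $\beta<1$, that
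$$w=\frac{p_0+p_1}2,\qquad u=\frac{p_0-p_1}{p_0+p_1},\qquad |u(x)|\le\beta\quad\text{for all }x. \tag{1}$$
The error probability of an estimator is $P_e=P(\hat Y\ne\pm Y)$.

**Definition 2** (Oracle error)**.** *Rename the symbols by a hidden, uniformly random permutation of $\mathcal X$. Then $P_e^*(m)$ is the least error probability of an estimator that knows $a,b,p_0,p_1$.*

Equivalently, $P_e^*(m)$ is the least error of an estimator that is tailored to $(p_0,p_1)$ but is invariant under renaming the symbols.

A *labelled feature* is a pair $(X,Z)$ with $X\sim w$ and $P(Z=\pm1\mid X)=(1\pm u(X))/2$. A *sample of exposure $t$* consists of $\mathrm{Poi}(t)$ independent labelled features. Let $R_x=(R_x^+,R_x^-)$ count the occurrences of $x$ with each label. These counts are independent Poisson variables with means $tp_0(x)/2$ and $tp_1(x)/2$.

**Definition 3** (Count distributions and rate)**.** *For $y\in\{0,1\}$, let $g_y^t$ be the law of $R_X$ when $X\sim p_y$ is independent of the sample:*
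$$g^t_y(j,l)=\sum_xp_y(x)\,\mathrm{Poi}\big(j;tp_0(x)/2\big)\,\mathrm{Poi}\big(l;tp_1(x)/2\big).$$
*For $s\in[0,1]$ and real $m>0$, put*
$$h_s(t)=1-\sum_{j,l}g_0^t(j,l)^{1-s}g_1^t(j,l)^s,\qquad \psi_0(s)=\frac{a+b-a^{1-s}b^s-a^sb^{1-s}}2,$$
$$\psi_m(s)=\psi_0(s)+\frac mL\,h_s(nm),\qquad \mathcal E(m)=\max_{0\le s\le1}\frac{(\psi_m(s)-1)_+}{\max(s,1-s)}. \tag{2}$$

A sample can be thinned to a smaller exposure, so $h_s(t)$ is nondecreasing in $t$. Hence $\mathcal E$ is nondecreasing.

The proofs use the *Poisson model*, in which each node has $\mathrm{Poi}(m)$ features. In that model, the correctly labelled features of a balanced set of $n'$ nodes form a sample of exposure $n'm$.

## IV. Error Rate for Subquadratically Many Features

**Theorem 1.** *Fix $a>b>0$, $\beta<1$, $\epsilon\in(0,1)$ and $K>0$. Let $m=\omega(\log n)$ and $m=O(n^2/\log^{36}n)$. Let $(p_0,p_1)$ be any sequence of pairs satisfying* (1).

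*(i) A randomized polynomial-time algorithm, whose only input is the graph and the features, has*
$$P_e\le n^{-\min\{\mathcal E((1-\epsilon)m),\,K\}+o(1)}. \tag{3}$$

*(ii) If $\mathcal E((1+\epsilon)m)\le K$, then*
$$P_e^*(m)\ge n^{-\mathcal E((1+\epsilon)m)-o(1)}. \tag{4}$$
*If $\max_s\psi_{(1+\epsilon)m}(s)\le1-\epsilon$, then $P_e^*(m)\to1$.*

The algorithm is invariant under renaming, so (3) also bounds $P_e^*(m)$. At $s=1/2$, the ratio in (2) is the positive part of $2mh_{1/2}(nm)/L+(\sqrt a-\sqrt b)^2-2$. For small $h_{1/2}$ we have $2h_{1/2}\sim D_{1/2}(g_0^{nm}\|g_1^{nm})$, so this is the expression of [1] with count distributions in place of $p_0,p_1$. In general the best $s$ need not be $1/2$.

**Corollary 1.** *Assume $a>b>0$ and* (1)*, and fix $\epsilon\in(0,1)$ and $K>0$.*

*(a) For $m$ in the range of Theorem 1, the algorithm with $\lceil(1+\epsilon)m\rceil$ features per node has $P_e\le n^{o(1)}\max\{P_e^*(m),n^{-K}\}$.*

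*(b) Suppose that $(\sqrt a-\sqrt b)^2<2$. Let $m^*$ solve $\max_s\psi_{m^*}(s)=1$, and suppose that it lies in the same range. With $\lceil(1+\epsilon)m^*\rceil$ features the algorithm has $P_e\to0$. With $\lfloor(1-\epsilon)m^*\rfloor$ features, $P_e^*\to1$.*

*Proof.* For (a), apply both parts of Theorem 1 with $\epsilon/3$. For (b), monotonicity of $h_s$ gives $\psi_{rm}-\psi_0\ge r(\psi_m-\psi_0)$ for $r\ge1$, and the reverse inequality for $r\le1$. Also $\max\psi_0=(\sqrt a-\sqrt b)^2/2<1$. So for fixed $r\neq1$, $\max\psi_{rm^*}$ is bounded away from $1$, on the same side as $r$. Now apply Theorem 1 with a sufficiently small constant in place of $\epsilon$. □

As an example, take $d\sim\alpha n\log n$ symbols with $w=1/d$. Let $u=\theta$ on half of them and $u=-\theta$ on the rest, where $m\theta^2=\gamma\log n$ and $\alpha,\gamma$ are fixed. Then
$$\mathbb E[Z\mid R_X]=\theta\tanh\big((R_X^+-R_X^-)\operatorname{artanh}\theta\big).$$
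Put $\rho=\gamma/\alpha$ and let $\xi$ be standard normal. The central limit theorem and (6) below give, throughout the range of Theorem 1,
$$-\frac{\log P_e^*}{\log n}\to\Big(\gamma\,\mathbb E\tanh^2(\rho+\sqrt\rho\,\xi)+(\sqrt a-\sqrt b)^2-2\Big)_+ .$$
Here $mD_{1/2}(p_0\|p_1)\sim\gamma\log n$. Having to learn the symbols thus multiplies the Rényi term by $\mathbb E\tanh^2(\rho+\sqrt\rho\,\xi)<1$.

### A. Lemmas for the Proof of Theorem 1

From now on, $(X,Z)$ denotes a fresh labelled feature, called the *probe*. Put
$$\phi_s(v)=1+(1-2s)v-(1+v)^{1-s}(1-v)^s .$$
Then
$$\phi_s(0)=\phi_s'(0)=0,\qquad \phi_s''(v)\asymp s(1-s)\quad\text{for }|v|\le\beta. \tag{5}$$
Let $v_t=\mathbb E[Z\mid R_X]$ at exposure $t$, where we condition only on the value of the pair $R_X$. Since $\mathbb Ev_t=0$,
$$h_s(t)=\mathbb E\phi_s(v_t),\qquad \mathcal I(t):=\mathbb Ev_t^2\asymp h_{1/2}(t). \tag{6}$$
The function $\mathcal I$ is also nondecreasing.

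The algorithm trains on slightly wrong labels. Call a sample of exposure $t$ *$\eta$-contaminated* if its counts are independent with $R_x^\pm\sim\mathrm{Poi}(tr_\pm(x)/2)$, where
$$r_+=(1-\eta_+)p_0+\eta_+p_1,\qquad r_-=(1-\eta_-)p_1+\eta_-p_0,\qquad 0\le\eta_\pm\le\eta .$$

**Lemma 1.** *For sufficiently small $\eta$, an $\eta$-contaminated sample satisfies $\mathbb E\phi_s(\mathbb E[Z\mid R_X])\ge h_s((1-C\eta)t)$.*

*Proof.* Attach to the probe four conditionally independent Poisson processes with rates $r(X)$, for $r\in\{p_0,p_1,r_+,r_-\}$. Observe each up to its own time. The final counts are sufficient for $X$. Let a bar denote conditional expectation given the observations, and put $v=\bar u$.

As the time of process $r$ advances, $v$ is a martingale. It jumps by $\Delta_r=\overline{ur}/\bar r-v$ at rate $\bar r$, and has drift $-\bar r\Delta_r$ between jumps. The derivative of $\mathbb E\phi_s(v)$ in that time is therefore $\mathbb E[\bar rB(\Delta_r)]$, where
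$$B(\Delta)=\phi_s(v+\Delta)-\phi_s(v)-\phi_s'(v)\Delta .$$
By (5), $B(\Delta)\asymp s(1-s)\Delta^2$ and $|B'(\Delta)|\le Cs(1-s)|\Delta|$.

By (1), $\bar p_0\asymp\bar p_1$. Hence $\bar r_+=(1+O(\eta))\bar p_0$, and $\Delta_{r_+}$ is a convex combination of $\Delta_{p_0}$ and $\Delta_{p_1}$ with weight $O(\eta)$ on the latter. The symmetric statements hold for $r_-$. It follows that
$$\bar r_+B(\Delta_{r_+})+\bar r_-B(\Delta_{r_-})\ge(1-C\eta)\big[\bar p_0B(\Delta_{p_0})+\bar p_1B(\Delta_{p_1})\big].$$
Run the two clean processes for time $(1-\tau)(1-C\eta)t/2$ and the other two for time $\tau t/2$. Then $\mathbb E\phi_s(v)$ is nondecreasing in $\tau$. Comparing $\tau=0$ with $\tau=1$ proves the lemma. □

We next reduce the number of values that a count can take. The *compression* $\widetilde R$ of an integer $R\ge0$ is generated as follows.

1. Draw $R_0\sim\mathrm{Binom}(R,\delta)$. Let $q\in\{1,2,4,\dots\}$ be the largest power of two not exceeding $\max(1,\sqrt{R_0}/L)$.
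2. Draw $\widetilde R$ from $\mathrm{Binom}(R-R_0,1-\delta)$ conditioned on being divisible by $q$.

**Lemma 2.** *Let $R\sim\mathrm{Poi}(\mu)$ with $\mu\le n^4$. The law of $\mathrm{Binom}(\widetilde R,1-\delta)$ is within $\mu e^{-cL^2}$ of $\mathrm{Poi}((1-\delta)^3\mu)$ in total variation. Moreover, with $\mu'=(1-\delta)^2\mu$, except with probability $\mu e^{-cL^2}$,*
$$q\ge\frac{\sqrt\mu}{5L^2},\qquad|\widetilde R-\mu'|\le L\sqrt{\mu'}+L^2 .$$

*Proof.* For every $\nu>0$,
$$P\big(|\mathrm{Poi}(\nu)-\nu|>L\sqrt\nu+L^2\big)\le\nu e^{-cL^2}. \tag{7}$$
This is the usual Poisson tail bound for $\nu\ge1$. For $\nu<1$ it follows from $P(\mathrm{Poi}(\nu)\ge k)\le\nu/k!$.

Apply (7) to $R_0\sim\mathrm{Poi}(\delta\mu)$, and condition on a value in the resulting range. Then $\delta\mu\le2R_0+3L^2\le20L^2q^2$, which is the bound on $q$. The variable $R_1=R-R_0$ is Poisson and independent of $R_0$. If $q=1$, the conditioning in step 2 is void and the remaining claims follow from thinning and (7).

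Suppose that $q\ge2$. Then $R_0\ge4L^2$, and so $q^2L^2\le R_0\le3\delta\mu$. Without the conditioning in step 2, the two thinnings would split $R_1$ into independent Poisson variables $\xi_1,\xi_2,\xi_3$ with means $(1-\delta)^3\mu$, $\delta(1-\delta)^2\mu$ and $\delta(1-\delta)\mu$. Here $\widetilde R=\xi_1+\xi_2$, and the final output is $\xi_1$. Relative to this law, the actual law has density
$$\frac{\mathbb 1[q\text{ divides }\xi_1+\xi_2]}{\alpha(R_1)},\qquad\alpha(r)=P\big(q\text{ divides }\mathrm{Binom}(r,1-\delta)\big).$$

For a $q$-th root of unity $\zeta\ne1$,
$$|\mathbb E\zeta^{\mathrm{Binom}(r,1-\delta)}|\le e^{-8\delta(1-\delta)r/q^2},\qquad|\mathbb E\zeta^{\xi_2}|\le e^{-8\mathbb E\xi_2/q^2}.$$
For $r\ge\mu/2$, both are at most $e^{-cL^2}$. Also $q\le n^2$ and $P(R_1<\mu/2)\le e^{-cL^2}$. Summing over the roots gives $q\alpha(r)=1+O(e^{-cL^2})$ for $r\ge\mu/2$. The actual law is therefore within $e^{-cL^2}$ of the measure with density $q\,\mathbb 1[q\text{ divides }\xi_1+\xi_2]$.

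Under that measure, the marginal of $\xi_1$ has density $1+O(e^{-cL^2})$ by the bound on $\mathbb E\zeta^{\xi_2}$. The marginal of $\xi_1+\xi_2$ is at most $q$ times $\mathrm{Poi}(\mu')$, so (7) gives the last claim. □

Now assume $n\le N=O(n^3L^{-36})$. Take a $\frac14$-contaminated sample of exposure $t\in[N/2,2N]$. Let $T_x$ be either the raw pair $R_x$ for all $x$, or the independently compressed pair $(\widetilde R_x^+,\widetilde R_x^-)$ for all $x$. Put $\mu_x^\pm=tr_\pm(x)/2$ in the first case, and multiply this by $(1-\delta)^2$ in the second.

A value $\kappa=(\kappa^+,\kappa^-)$ is *typical for $x$* if $|\kappa^\pm-\mu_x^\pm|\le L\sqrt{\mu_x^\pm}+L^2$ for both signs. By (7) and Lemma 2, $\sum_xP(T_x\text{ is atypical for }x)$ is negligible, whatever the size of $\mathcal X$. Define
$$\lambda(x)=Nw(x),\qquad v(\kappa)=\mathbb E[Z\mid T_X=\kappa,\ \kappa\text{ typical for }X],\qquad V=N\,\mathbb Ev(T_X)^2,$$
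with $v(\kappa)=0$ if the conditioning event is null. The mean of $|v(T_X)-\mathbb E[Z\mid T_X]|$ is negligible, so we may interchange these two variables in expectations.

The *cell* of $\kappa$ is $S_\kappa=\{x:T_x=\kappa\}$. For nonempty cells, put
$$\Lambda_\kappa=\sum_{x\in S_\kappa}\lambda(x),\qquad u_\kappa=\frac1{\Lambda_\kappa}\sum_{x\in S_\kappa}\lambda(x)u(x).$$

**Lemma 3.** *The following hold w.o.p.*

*(a) For given functions $f_x\ge0$ with $f_x(0)=0$ and $|f_x'(v)|\le C|v|$ on $[-\beta,\beta]$, the sum $\sum_x\lambda(x)f_x(v(T_x))$ is within $o(n+V)$ of its mean.*

*(b) For compressed counts, at most $C(nL+V)/L^6$ cells are nonempty.*

*(c) For compressed counts, $\sum_\kappa\Lambda_\kappa(u_\kappa-v(\kappa))^2\le C(nL+V)/L^2$.*

*Proof.* Put $M_\kappa=\kappa^++\kappa^-+L^2$. If $\kappa$ is typical for $x$, then $M_\kappa\asymp\lambda(x)+L^2$. Suppose that it is also typical for $x'$. The linear map $(p_0,p_1)\mapsto(r_+,r_-)$ has a bounded inverse, so $N|p_y(x)-p_y(x')|\le CL\sqrt{M_\kappa}$ for $y=0,1$. This gives $|u(x)-u(x')|\le CL/\sqrt{M_\kappa}$ when $\lambda(x)\ge L^2$, and the same bound is trivial otherwise. Averaging over $x'$ yields
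$$|v(\kappa)-u(x)|\le \frac{CL}{\sqrt{M_\kappa}}\le \frac{C'L}{\sqrt{\lambda(x)}}\qquad\text{if $\kappa$ is typical for }x. \tag{8}$$
Call $x$ *strong* if $\lambda(x)u(x)^2>L^6$. For such $x$, (8) gives $|v(\kappa)|\ge|u(x)|/2$ at every typical $\kappa$. Hence
$$\sum_{x\text{ strong}}\lambda(x)u(x)^2\le5V. \tag{9}$$

(a) Replace each atypical $T_x$ by a fixed typical value. This leaves the sum unchanged w.o.p. and changes its mean negligibly. By (8) and (9), each term then has range at most
$$C\big(L\sqrt{\lambda(x)}\,|u(x)|+L^2\big)\le B:=C'L\sqrt{n+V}.$$
The terms are nonnegative with total mean $O(V+1)$, so their total variance is $O(B(V+1))$. Bernstein's inequality bounds the deviation by $C(L\sqrt{B(V+1)}+L^2B)=o(n+V)$.

(b) There are at most $5V/L^6$ strong symbols, and at most $N^{1/3}$ symbols with $\lambda(x)>N^{2/3}$. Group the remaining symbols by the dyadic interval $[M,2M)$ that contains $\lambda(x)+L^2$.

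By Lemma 2, w.o.p. all compressed counts in a group are multiples of one power of two that is at least $c\sqrt M/L^2$. They also satisfy
$$T_x^+\le CM,\qquad|T_x^+-T_x^-|\le C\big(\lambda(x)|u(x)|+L\sqrt M\big)\le CL^3\sqrt M .$$
So the group occupies at most $CL^2\sqrt M\cdot L^5$ cells. The sum over the groups is at most $CL^7N^{1/3}=O(nL^{-5})$.

(c) Only polynomially many values $\kappa$ are typical for some symbol. Fix one, and restrict all sums to the symbols for which it is typical. W.o.p. this changes nothing.

The sum $\Lambda_\kappa$ has independent terms bounded by $CM_\kappa$. Let $F$ be its mean. The sum
$$D=\sum_x\lambda(x)\big(u(x)-v(\kappa)\big)\mathbb 1[T_x=\kappa]$$
has mean zero by the definition of $v(\kappa)$. By (8), its terms are bounded by $CL\sqrt{M_\kappa}$ and its variance by $CL^2F$.

If $F\ge L^2M_\kappa$, then w.o.p. $\Lambda_\kappa\ge F/2$ and $|D|\le CL^2\sqrt F$. If $F<L^2M_\kappa$, then w.o.p. $\Lambda_\kappa\le CL^2M_\kappa$, while (8) gives $|D|\le CL\Lambda_\kappa/\sqrt{M_\kappa}$. In both cases a nonempty cell has
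$$\Lambda_\kappa(u_\kappa-v(\kappa))^2=D^2/\Lambda_\kappa\le CL^4 .$$
Multiply by the bound in (b). □

### B. Proof of Theorem 1(i)

We use the following consequence of [20, Theorem 1.1 and Corollary 1.2]. Consider a balanced two-community SBM with edge probabilities $p'>q'$, both tending to zero, such that $n(p'-q')^2/(p'+q')\to\infty$. Then a parameter-free polynomial-time algorithm finds all but $o(n)$ labels, up to a global sign, with probability $1-e^{-\Omega(n)}$.

First, let each node keep only its first $\min(m,\mathrm{Poi}(m_-))$ features, where $m_-=(1-(L/m)^{1/3})m$. Since $m=\omega(L)$, w.o.p. no truncation occurs, and $m_-\sim m$. It therefore suffices to prove (3) in the Poisson model, for every fixed $\epsilon$.

Write $\ell(v)=\log\frac{1-v}{1+v}$. The algorithm continues as follows.

1. Reserve each pair of nodes with probability $L^{-1/2}$. Apply [20] to the edges on reserved pairs, and change as few labels as possible to obtain a balanced labelling $\sigma$. Let $\hat\vartheta$ be the logarithm of the ratio of the numbers of reserved edges within and across the sides of $\sigma$.
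2. Divide the nodes into $\lceil L\rceil$ blocks of nearly equal size, each balanced under $\sigma$. Perform steps 3 and 4 for every union $U$ of one or two blocks.
3. Label the features outside $U$ by $\sigma$, and set each one aside with probability $\delta$. Compress the counts of the rest to obtain $T_x$. Unseen symbols have $T_x=(0,0)$. Let $W_\kappa^\pm$ count the features set aside that lie in cell $\kappa$ and have label $\pm$. Put
$$\hat u_\kappa=\frac{W_\kappa^+-W_\kappa^-}{W_\kappa^++W_\kappa^-}\ \text{ if }W_\kappa^++W_\kappa^-\ge L^3,\qquad\hat u_\kappa=0\ \text{ otherwise}.$$
4. Give each $i\in U$ the score
$$\Phi_i=\sum_{\text{features }x\text{ of }i}\ell(\hat u_{T_x})-\hat\vartheta\sum_j\sigma_j,$$
where $j$ ranges over the nodes outside $U$ joined to $i$ by an unreserved edge.
5. Compare every two nodes using the scores computed for the union of their blocks. The lower score wins. Assign $+1$ to the $n/2$ nodes with the most wins.

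Ties and undefined values are resolved arbitrarily. If every node of one community beats every node of the other, the output is correct. There are $O(L^2)$ sets $U$, so it suffices to bound the probability of a wrong comparison within one of them.

**Initialization.** W.o.p., $\sigma$ differs from $Y$ or $-Y$ in $o(n)$ places, and each node lies in $o(n)$ reserved pairs. We may assume that $\sigma$ is close to $Y$, since exchanging $p_0$ and $p_1$ preserves $\mathcal E$. Also $\hat\vartheta=\log(a/b)+o(1)$ w.o.p. Indeed, for a fixed bisection both edge counts have means of order $n\sqrt L$, so a Chernoff bound beats the union over $2^n$ bisections.

Condition on $Y$ and on steps 1 and 2. The counts in step 3 then form an $o(1)$-contaminated sample of exposure $(1-o(1))N$.

**Training.** By Lemma 2, thinning $T_X$ reproduces the raw counts at $(1-\delta)^3$ times this exposure, up to negligible total variation. The functional $\mathbb E\phi_s(\mathbb E[Z\mid T])$ is Lipschitz in the law of $(X,T)$, because $(e,f)\mapsto f\phi_s(e/f)$ has bounded gradient on $|e|\le\beta f$. Jensen's inequality and Lemma 1 therefore give
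$$m\,\mathbb E\phi_s(v(T_X))\ge m\,h_s((1-\epsilon)N)-o(1). \tag{10}$$

Lemma 3(a) and (c) give $\sum_\kappa\Lambda_\kappa(v(\kappa)^2+u_\kappa^2)=O(nL+V)$ w.o.p. Use them again, together with $|\phi_s(v)-\phi_s(v')|\le C|v-v'|(|v|+|v'|)$ and Cauchy–Schwarz. This shows that w.o.p.
$$H:=\frac1N\sum_\kappa\Lambda_\kappa\phi_s(u_\kappa)\quad\text{satisfies}\quad mH=m\,\mathbb E\phi_s(v(T_X))+o(L+V/n). \tag{11}$$

Given the cells, the $W_\kappa^\pm$ are Poisson with means of order $\Lambda_\kappa/L^2$. The difference of the two means divided by their sum is $(1+o(1))u_\kappa$. By (7), w.o.p. every cell falls into one of two cases:

- $W_\kappa^++W_\kappa^-<L^3$, and $\Lambda_\kappa\le CL^5$;
- $\Lambda_\kappa\ge cL^5$, and $|\hat u_\kappa-u_\kappa|\le o(1)|u_\kappa|+CL^2/\sqrt{\Lambda_\kappa}$.

In particular $|\hat u_\kappa|\le\beta+o(1)$. So the errors $e_\kappa=\ell(\hat u_\kappa)-\ell(u_\kappa)$ are bounded, and Lemma 3(b) gives
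$$\sum_\kappa\Lambda_\kappa e_\kappa^2=o(nL+V). \tag{12}$$

**Testing.** Condition also on an outcome of step 3 satisfying these estimates. The scores of the nodes in $U$ are now independent. Let
$$G_\kappa=p_0(S_\kappa)^{1-s}p_1(S_\kappa)^s,\qquad\tau=m\sum_\kappa G_\kappa e_\kappa .$$
Note that $\sum_\kappa G_\kappa=1-H$ and $e^{\ell(u_\kappa)}=p_1(S_\kappa)/p_0(S_\kappa)$.

If $Y_i=1$, then by (12) the features contribute
$$m\Big(\sum_\kappa G_\kappa e^{se_\kappa}-1\Big)=-mH+s\tau+o(L+V/n)$$
to $\log\mathbb Ee^{s\Phi_i}$. If $Y_j=-1$, they similarly contribute $-mH-(1-s)\tau+o(L+V/n)$ to $\log\mathbb Ee^{-(1-s)\Phi_j}$. In both cases the edges contribute at most
$$\frac L2\big(a^{1-s}b^s-a+a^sb^{1-s}-b\big)+o(L)=-L\psi_0(s)+o(L).$$
The offset $\tau$ may be large, but it is common to all nodes of $U$ and does not affect comparisons. After subtracting it from the scores, (11) gives
$$\mathbb Ee^{s\Phi_i}\le e^{-\Psi},\qquad\mathbb Ee^{-(1-s)\Phi_j}\le e^{-\Psi},$$
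where $\Psi=L\psi_0(s)+m\,\mathbb E\phi_s(v(T_X))-o(L+V/n)$.

Suppose that $s\ge1/2$. Let $\Phi_*$ be the least score among the nodes of $U$ with label $-1$. Given $\Phi_*$, a wrong or tied comparison has probability at most
$$\min\big(1,ne^{-\Psi-s\Phi_*}\big)\le(ne^{-\Psi})^{(1-s)/s}e^{-(1-s)\Phi_*}.$$
Moreover $\mathbb Ee^{-(1-s)\Phi_*}\le ne^{-\Psi}$. The case $s\le1/2$ is symmetric. The probability of a wrong or tied comparison is thus at most
$$(ne^{-\Psi})^{1/\max(s,1-s)}. \tag{13}$$

Let $C_K$ be a large constant. If $V\ge C_KnL$, take $s=1/2$. Then (5) gives $\Psi\ge cV/n$, and (13) is at most $n^{-K}$. Otherwise, take the $s$ that attains $\mathcal E((1-\epsilon)m)$. Then (10) gives $\Psi\ge L\psi_{(1-\epsilon)m}(s)-o(L)$. Adding the negligible failure probabilities of the earlier steps proves (3). □

### C. Proof of Theorem 1(ii)

We begin with a general bound, which Section V will use again. Work in the Poisson model. Let the pair $(p_0,p_1)$ be random, independent of $Y$, and subject to (1).

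Choose a set $U$ consisting of $n_0=\lfloor\delta n/2\rfloor$ random nodes of each community. The labelled features outside $U$ form a sample $\mathcal D_0$ of exposure $t_0=(n-2n_0)m\ge(1-\delta)N$. Let $\hat v:\mathcal X\to[-\beta,\beta]$ be computed from $\mathcal D_0$, and let $s\in[0,1]$.

The *record* of a node in $U$ consists of its feature counts and its edges to $U^c$. Given $(p_0,p_1,Y,U,\mathcal D_0)$, the records are independent, with laws $P_\pm$ according to the label. We define tilted laws $Q_\pm$. Under both, the edges have the law proportional to $P_+^{1-s}P_-^s$, formed from the edge marginals. Independently, the feature counts are independent Poisson variables with means
$$m\,w(x)\big(1\pm u(x)\big)\frac{\Gamma(x)}{1\pm\hat v(x)},\qquad\Gamma=(1+\hat v)^{1-s}(1-\hat v)^s. \tag{14}$$
Put $\Xi_\pm=dQ_\pm/dP_\pm$.

**Lemma 4.** *Assume the following two conditions.*

*(H1) If $\mathcal D$ extends $\mathcal D_0$ to exposure $(1+\delta)N$, then $m\,\mathbb E\big(\mathbb E[Z\mid X,\mathcal D]-\hat v(X)\big)^2\to0$.*

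*(H2) For deterministic bounded $A_\pm$, a record drawn from $Q_\pm$ has $\log\Xi_\pm\le(A_\pm+o(1))L$ with probability tending to one.*

*Then every estimator has average error at least $n^{-(A_+-1)_+-(A_--1)_+-o(1)}$. If $\limsup A_\pm<1$ for both signs, its average error tends to one.*

*Proof.* Fix $k\ge1$. Define the *planted law* by choosing a set $I$ of $k$ random nodes from each half of $U$, and drawing their records from $Q_\pm$. Everything else is unchanged.

We first show that under the planted law every estimator succeeds with probability at most $\binom{2k}k^{-1}+o(1)$. Reveal $U$, $I$ and all labels outside $I$. The $\binom{2k}k$ balanced labellings of $I$ are equally likely. The edges from $I$ to $U^c$ have the same law under all of them. With probability $1-O(\delta L)$, no edge inside $U$ touches $I$. It remains to treat the features.

Give each $i\in I$ a pool of $\mathrm{Poi}(Bm)$ labelled features $(X_j,Z_j)$, where $B$ is a large constant. Node $i$ discards those with $Z_j\ne Y_i$. It keeps each of the others with probability
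$$\frac{2\Gamma(X_j)}{B(1+Y_i\hat v(X_j))}\le1 .$$
This produces the means (14). If the $Z_j$ were replaced by independent signs with means $\hat v(X_j)$, each pool feature would be kept with probability $\Gamma(X_j)/B$, regardless of $Y_i$. So it suffices to show that this replacement changes the joint law of the pools and the features outside $I$ by $o(1)$ in total variation.

The relative entropy between signs with means $z$ and $v$ is at most $(z-v)^2/(1-v^2)$. By the chain rule and Jensen's inequality, the relative entropy of the true joint law from the modified one is at most
$$C\,\mathbb E\sum_j\big(\mathbb E[Z_j\mid\mathcal F_j]-\hat v(X_j)\big)^2 .$$
Here $\mathcal F_j$ contains the labelled features outside $I$, all pool symbols, and all pool signs except $Z_j$.

The total pool size $M$ is Poisson, so $\mathbb E[Mf(M-1)]=2kBm\,\mathbb Ef(M)$. The expected sum thus equals $2kBm$ times the corresponding mean square for a probe and a sample of exposure $(n-2k+2kB)m\le(1+\delta)N$. By Jensen's inequality and (H1), it tends to zero. Pinsker's inequality gives the claimed bound on the success probability.

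We now return to the true law. For $k=1$, the planted law with $I$ forgotten has density $\overline\Xi_+\overline\Xi_-$. Here $\overline\Xi_\pm$ is the average of $\Xi_\pm$ over the corresponding half of $U$. Under the planted law, the unplanted terms have mean one and the planted term is controlled by (H2). Since $n_0=n^{1-o(1)}$, with probability tending to one
$$\overline\Xi_+\overline\Xi_-\le n^{(A_+-1)_++(A_--1)_++o(1)}.$$
The planted probability of this event together with an error is at least $1/2-o(1)$. Dividing by the density bound proves the first assertion.

For the second, suppose that $A_\pm\le1-2\epsilon'$ for a fixed $\epsilon'>0$. Choose $I$ by splitting each half of $U$ at random into $k$ nearly equal groups and picking one node from each. Truncate $\Xi_\pm$ at $n^{1-\epsilon'}$. By (H2), the removed part has mean $o(1)$ under the true law. The average of the truncated part over a group has conditional variance $O(n^{1-\epsilon'}/n_0)=o(1)$. So each of the $2k$ group averages tends to $1$ in mean, and the planted and true laws are within $o(1)$ in total variation. Since $k$ is arbitrary, the error tends to one. □

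We apply the lemma to the randomly renamed pair. Either hypothesis of part (ii), together with (6), gives $m\,\mathcal I((1+\epsilon)nm)=O(L)$.

As $m'$ ranges over $[(1+\epsilon/3)m,(1+\epsilon/2)m]$, we can find $\Omega(1/\delta)$ disjoint intervals $[(1-\delta)nm',(1+5\delta)nm']$. On one of them, $m\mathcal I$ increases by only $O(\delta L)$. The Poisson model with this mean $m'$ supplies at least $m$ features at every node w.o.p., so it suffices to bound the error in that model. From now on $N=nm'$, and
$$m'\big[\mathcal I((1+5\delta)N)-\mathcal I((1-\delta)N)\big]=O(1/L). \tag{15}$$
Let $\hat v(x)=v(R_x)$, where $R_x$ are the raw counts of $\mathcal D_0$ and $v$ is the function defined before Lemma 3. The function $v$ does not depend on the renaming.

**Verification of (H1).** Let $\mathcal J$ be the second moment of the conditional mean of $Z$, given the renamed probe symbol and the renamed sample $\mathcal D$. Only the counts of $\mathcal D$ matter here. The quantity $1-\mathcal J$ is the least mean-square error of a $[-1,1]$-valued predictor, so it is Lipschitz in total variation.

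By Lemma 2, up to negligible error we may generate the counts of $\mathcal D$ by thinning the compressed counts $T_x$ of a sample of exposure
$$t=(1+\delta)(1-\delta)^{-3}N\le(1+5\delta)N .$$
Reveal the cells $S_\kappa$ as sets of original symbols, and reveal the cell of every new name. Within each cell the renaming remains uniform. The conditional mean of $Z$ then becomes $u_\kappa$, where $\kappa$ is the cell of the probe.

Let $\tilde v$ be the function $v$ for these compressed counts. Orthogonality of conditional expectations gives, up to negligible terms,
$$\mathcal J\le\frac1N\mathbb E\sum_\kappa\Lambda_\kappa u_\kappa^2=\mathbb E\tilde v(T_X)^2+\frac1N\mathbb E\sum_\kappa\Lambda_\kappa\big(u_\kappa-\tilde v(\kappa)\big)^2 .$$
By data processing, the first term is at most $\mathcal I(t)$, so $V=O(nL)$. By Lemma 3(c), the second term is $O(1/(m'L))$. By orthogonality again, the quantity in (H1) is $m'(\mathcal J-\mathcal I(t_0))+o(1)$. This tends to zero by (15).

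**Verification of (H2).** Define
$$\psi(s)=\psi_0(s)+\frac{m'}Lh_s(t_0),\qquad A_+=\psi-s\psi',\qquad A_-=\psi+(1-s)\psi' .$$
Note that $\psi\le\psi_{(1+\epsilon)m}$. Let $\chi(z)=z\log z-z+1$. The edges contribute
$$\frac L2\big[a\chi((b/a)^s)+b\chi((a/b)^s)\big]+o(L)=L(\psi_0-s\psi_0')+o(L)$$
to the relative entropy $D(Q_+\|P_+)$. The features contribute
$$m'\sum_xw(x)(1+u(x))\,\chi\big(e^{s\ell(\hat v(x))}\big).$$
Since $h_s(t_0)=\mathbb E[(1+v_{t_0})(1-e^{s\ell(v_{t_0})})]$, the mean of this sum is $m'(h_s-s\,\partial_sh_s)(t_0)+o(1)$. By Lemma 3(a), w.o.p. the sum is within $o(L)$ of its mean, and $m'\sum_xw(x)\hat v(x)^2=O(L)$.

On this event, $\log\Xi_+$ has mean $(A_++o(1))L$ and variance $O(L)$ under $Q_+$. Chebyshev's inequality gives (H2). The calculation for $Q_-$ is symmetric.

**Choice of $s$.** We have $\psi=(1-s)A_++sA_-$ and $A_+(0)=A_-(1)=0$. Call $(A_+-1)_++(A_--1)_+$ the cost of $s$.

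If $A_+(1/2)$ and $A_-(1/2)$ are both at least $1$ or both at most $1$, take $s=1/2$. The cost is $2(\psi(1/2)-1)_+$.

If $A_+(1/2)<1<A_-(1/2)$, increase $s$ until one of the two first equals $1$. The cost is then either $0$ or $A_--1=(\psi(s)-1)/s$. The remaining case is symmetric.

In every case the cost is at most $\mathcal E((1+\epsilon)m)$, and Lemma 4 gives (4).

Finally, suppose that $\max_s\psi_{(1+\epsilon)m}(s)\le1-\epsilon$. Take the maximizer of $\psi$, which lies in $(0,1)$. There $A_+=A_-=\psi(s)\le1-\epsilon$, and Lemma 4 gives $P_e^*(m)\to1$. □

## V. Error Rate for Superquadratically Many Features

The upper limit on $m$ in Theorem 1 is necessary, apart from the power of the logarithm.

**Theorem 2.** *Fix $a>b>0$ and an integer $K\ge1$, and let $m\ge n^2\log^{17}n$. There is a family $\mathcal P$ of pairs $(p_0,p_1)$, with $\max_x|u(x)|\to0$ uniformly, such that:*

*(i) $P_e^*(m)\le e^{-c\log^2n}$ for every pair in $\mathcal P$.*

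*(ii) Every estimator that knows $a$, $b$ and $\mathcal P$, and receives $Km$ features per node, satisfies*
$$\max_{\mathcal P}P_e\ge n^{-((\sqrt a-\sqrt b)^2-2)_+-o(1)} .$$
*If $(\sqrt a-\sqrt b)^2<2$, then $\max_{\mathcal P}P_e\to1$.*

The exponent in (ii) is the value of (2) for uninformative features. On this family, the features alone solve the problem for the oracle, yet they do not improve the worst-case rate of any single estimator. In particular, no estimator satisfies Corollary 1(a) in this regime.

### A. Proof of Theorem 2

Let $d=2\lceil nL^5\rceil$, $\mathcal X=\{1,\dots,d\}$ and $\theta=L/\sqrt m$. Take $w(x)$ proportional to $d+x$. Then $1/(2d)\le w(x)\le2/d$, and consecutive values of $w$ differ by at least $1/(2d^2)$.

For each $\tau\in\{\pm1\}^d$ with $\tau_{2j}=-\tau_{2j-1}$ for all $j$, the family contains the pair
$$p_0(x)=w(x)+\frac{\theta\tau_x}d,\qquad p_1(x)=w(x)-\frac{\theta\tau_x}d .$$
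These are probability distributions, and $\theta/2\le|u(x)|\le2\theta$.

For (i), the total count of symbol $x$ has mean $Nw(x)$ and variance at most $2N/d$. By a Chernoff bound, it deviates from its mean by $N/(4d^2)$ or more with probability at most $2e^{-cN/d^3}\le e^{-c'L^2}$. Except with probability $de^{-c'L^2}$, sorting the total counts therefore undoes the renaming.

The oracle then applies the likelihood ratio test to the features of each node. With the correct names, this test errs at a given node with probability at most
$$\Big(\sum_xw(x)\sqrt{1-u(x)^2}\Big)^m\le e^{-m\theta^2/8}=e^{-L^2/8}.$$
A union bound proves (i).

For (ii), draw $\tau$ uniformly among the admissible vectors. Pass to the Poisson model with mean $2Km$, which supplies $Km$ features at every node w.o.p. Apply Lemma 4 with $\hat v\equiv0$ and $s=1/2$. The features are not tilted, so the edge calculation in Section IV-C gives (H2) with $A_\pm=(\sqrt a-\sqrt b)^2/2$.

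It remains to check (H1). The probe symbol is independent of $\tau$, so
$$\big|\mathbb E[Z\mid X=x,\mathcal D]\big|\le2\theta\,\big|\mathbb E[\tau_x\mid\mathcal D]\big| .$$
The posterior of $\tau_x$ depends only on the four counts of $x$ and its partner. Let $F_\pm$ be their joint law given $\tau_x=\pm1$. These are Poisson products whose means are of order $nm/d$ and differ by $O(nm\theta/d)$. Hence
$$\mathbb E\big(\mathbb E[\tau_x\mid\mathcal D]\big)^2=\frac12\sum\frac{(F_+-F_-)^2}{F_++F_-}\le\sum\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\le\frac{Cnm\theta^2}d .$$
The quantity in (H1) is therefore at most $Cnm^2\theta^4/d=CnL^4/d=O(1/L)$. Lemma 4 bounds the average error over $\mathcal P$ from below, and hence also the maximum. □

## VI. Conclusion

For two equal communities at logarithmic degree with $a>b>0$, and for unknown feature distributions with bounded likelihood ratio, we determined the instance-optimal polynomial error rate up to a factor $1\pm\epsilon$ in the number of features. The rate is governed by the count distributions of the symbols in the corpus. One efficient algorithm attains it when $m=\omega(\log n)$ and $m=O(n^2/\log^{36}n)$. No estimator matches the oracle on all instances when $m\ge n^2\log^{17}n$.

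The two logarithmic powers were not optimized, and the exact order of the transition remains open. The results also leave open unbounded likelihood ratios and the case $a=b$, in which the graph supplies no initial labelling.
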